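# Learning demand from arrivals and sales: Improving on sale counts at every price, with and without stock-outs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The paper studies a seller who estimates demand at two or more prices, each tested during a fixed time window. Customers arrive as a Poisson process of unknown rate, each buys independently with an unknown price-dependent probability, and all arrivals are counted. Assuming no stock-out, Avramidis (2013) derived the error of the product of the natural estimators of these two quantities, and suggested that it beats the sale-count estimator under mild conditions. We give the exact condition, which can fail at prices that rarely sell, and construct an estimator that needs no such condition. Its mean squared error is strictly below that of the unbiased sale-count estimator at every price with positive demand, for all parameter values. This remains true when each price has its own stock quota of at least three units, however likely the quota is to run out. The estimator is also locally asymptotically minimax at purchase probabilities in $(0,1)$. For a stock shared by all prices, we obtain an explicit error bound. Without stock-outs, the estimator beats the product estimator at all purchase probabilities in $(0,4/5]$, is admissible for every weighted sum of squared errors, and attains the best constant in a second-order error bound.

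**Keywords:** Revenue Management; Demand Estimation; Poisson Process; Stock-Out; Mean Squared Error; Admissibility.

## 1 Introduction

A seller with a limited inventory and an unknown demand function has to spend part of the season, and part of the stock, on testing prices. In the model of Gallego and van Ryzin (1994), demand at each price is a Poisson process. Besbes and Zeevi (2009, 2012) estimate its rate by the number of sales per unit of test time. Many sellers also see the customers who do not buy, which raises the question of how this information should be used.

Avramidis (2013) writes the demand rate as $\lambda q$, an arrival rate times a purchase probability. That paper estimates the first factor from all arrivals and the second from the customers who saw the price. We call the result the *product estimator*. Proposition 3 there gives its bias and mean squared error (MSE), provided no stock-out occurs. The MSE summed over prices was below that of sale counts in every example, and the paper suggests that this holds under mild conditions. Avramidis (2020) establishes an asymptotic efficiency gain, as the system size and the number of prices grow.

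Similar comparisons arise between normalized and unnormalized weighting estimators. Thomas and Brunskill (2017) compute both errors in an importance-sampling problem and find that neither estimator is always better. Khan and Ugander (2023) improve on both asymptotically. Closest to our construction is Hamura (2023), who estimates Poisson means with the help of an extra count of their total. One Bayes estimator in that paper has the form of (4) below, with an integer in place of $1/2$. The dominance and admissibility results for that model concern a standardized loss summed over all categories, which here would be purchases and refusals together. We treat plain squared error on purchases alone, several prices sharing one arrival rate, and stock-outs.

Our main result, Proposition 1, is as follows. Let a price be tested for time $t$, out of a total learning time $\tau>t$, with a stock quota of at least three units. Let $v$ be the variance of the unbiased sale-count estimator. We give an explicit estimator such that, for all $\lambda>0$ and $0<q\le1$,

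$$\mathrm{MSE}<v\qquad\text{and}\qquad \mathrm{MSE}\le(1-q)\,v+q^2\Big(\frac\lambda\tau+\frac1{t^2}\Big).$$

There is no condition on the frequency of stock-outs or on the length of the test. Corollary 1 gives a bound for the shared stock of the original method, and Proposition 3 shows that the leading term under quotas cannot be improved.

Without stock-outs we can say more. The new estimator beats the product estimator whenever $0<q\le4/5$. The product estimator itself loses to sale counts when $\lambda t$ is large and $q$ is below about $1/(\lambda t)$ (Proposition 2). The new estimator is admissible and has an optimal second-order constant, and no estimator matches both earlier ones at all parameter values (Proposition 4).

Several tools are classical. Adding one half to counts is an old device (Anscombe, 1956). Our correction for stock-outs is the unbiased sequential estimator of Girshick et al. (1946). The admissibility proofs combine the method of Blyth (1951), in the form of Brown and Hwang (1982), with stepwise priors (Hsuan, 1979; Brown, 1981). Obtaining second-order bounds from priors goes back at least to Levit (1980).

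Section 2 defines the estimators and compares their errors. Section 3 gives the optimality results, and Section 4 concludes. The longer proofs are in the Appendix.

## 2 Learning of an Unknown Demand

There are $k\ge2$ prices $p_1,\dots,p_k$.

**Assumption 1** Arrivals form a Poisson process of rate $\lambda>0$. A customer who is offered $p_i$ buys one unit with probability $q_i\in[0,1]$, independently of the arrivals and of other customers.

All these parameters are unknown. The quantities to be estimated are $\theta_i=\lambda q_i$.

### 2.1 Estimation Method

**Learning Method Q.** Divide $[0,\tau]$ into consecutive windows of fixed lengths $t_1,\dots,t_k>0$, and fix quotas $c_i\in\{3,4,\dots,\infty\}$. In window $i$, offer $p_i$ until $c_i$ units are sold, and then close sales until the window ends. Count arrivals throughout, including while sales are closed. Let $A_i$ and $S_i$ be the numbers of arrivals and sales in window $i$, and let $N=\sum_iA_i$.

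An inventory $C$ is respected if $\sum_ic_i\le C$. The setting of Avramidis (2013, Proposition 3) is $t_i=\tau/k$ and $c_i=\infty$.

We fix a price and drop its index where possible. Put

$$m=\lambda t,\qquad w=t/\tau,\qquad s=1-w.$$

Let $\nu$ be the number of customers who are offered the price. If the quota runs out, let $\sigma$ be the time from the start of the window to the last sale. For $c=\infty$, the product estimator is

$$\hat\theta=\frac N\tau\,\frac SA\,1_{A>0}.\tag{1}$$

The sale-count estimator is

$$Z=\begin{cases}S/t,&S<c,\\ (c-1)/\sigma,&S=c.\end{cases}\tag{2}$$

For $c=\infty$ this is the estimator of Besbes and Zeevi (2012). The second line removes the bias caused by a stock-out.

We propose $\tilde\theta=UY$, where

$$U=\frac{N+\frac12}{\tau}\,\frac{A}{A+\frac12},\qquad Y=\begin{cases}(S/A)\,1_{A>0},&S<c,\\ (c-1)/(\nu-1),&S=c.\end{cases}\tag{3}$$

When the quota does not run out, this is simply

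$$\tilde\theta=\frac{N+\frac12}{\tau}\,\frac{S}{A+\frac12}.\tag{4}$$

### 2.2 Estimation Error

We begin with the benchmark. Let $\sigma_j$ be the $j$-th point of a Poisson process of rate $\theta$, with $\sigma_\infty=\infty$.

**Lemma 1** *Let $q>0$. The estimator $Z$ is unbiased, and its variance is*

$$v=v_c=\theta\,\mathbb E\big[1/\min(t,\sigma_{c-1})\big]\ge\theta/t.\tag{5}$$

*The maximum-likelihood variant, with $c/\sigma$ in place of $(c-1)/\sigma$, has MSE at least $v$. For $c\ge4$,*

$$v\le\max\Big\{\frac\theta t,\frac{\theta^2}{c-2}\Big\}+\frac{\theta^2}{2(c-2)\sqrt{c-3}}.\tag{6}$$

*Proof.* The case $c=\infty$ is immediate, so let $c$ be finite. Let $X\sim\text{Poisson}(\theta t)$ be the unconstrained demand in the window, so that $\{\sigma_j\le t\}=\{X\ge j\}$. The densities $f_j$ of the $\sigma_j$ satisfy $(j-1)f_j(x)/x=\theta f_{j-1}(x)$. Hence $\mathbb EZ=\theta\,\mathbb P(X\le c-2)+\theta\,\mathbb P(X\ge c-1)=\theta$.

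Writing $j^2=j(j-1)+j$ in both lines of (2) gives

$$\mathbb EZ^2=\theta^2\mathbb P(X\le c-3)+\frac\theta t\mathbb P(X\le c-2)+\theta^2\mathbb P(X\ge c-2)+\theta\,\mathbb E[\sigma_{c-1}^{-1};\sigma_{c-1}\le t],$$

which proves (5). The variant adds to the MSE

$$\mathbb E\Big[\frac{2c-1}{\sigma_c^2}-\frac{2\theta}{\sigma_c};\sigma_c\le t\Big]=\frac{\theta^2}{c-1}\Big[\frac{2c-1}{c-2}\mathbb P(X\ge c-2)-2\mathbb P(X\ge c-1)\Big]>0.$$

Finally, $W=1/\sigma_{c-1}$ has mean $\theta/(c-2)$ and variance $\theta^2/[(c-2)^2(c-3)]$. We have $\max(1/t,W)\le\max(1/t,\mathbb EW)+(W-\mathbb EW)^+$, and the last term has mean at most half the standard deviation of $W$. This gives (6). $\square$

The next lemma describes $Y$. For later use it allows every $c\ge1$, with the convention $Y=1$ when $c=\nu=1$. Put $\rho_l=\mathbb P(\text{Binomial}(l,q)\ge c-1)$, $\psi_c(0)=0$, and

$$\psi_c(n)=\frac1n+\sum_{l=0}^{n-2}\frac{\rho_l}{(l+1)(l+2)},\qquad n\ge1.\tag{7}$$

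Note that $\psi_c\le1$ and that $\psi_c$ is nonincreasing in $c$.

**Lemma 2** *Condition on all arrival times and on the purchase decisions in other windows. If $A=n\ge1$, then $Y$ has mean $q$ and variance $q(1-q)\psi_c(n)$.*

*Proof.* Give all $n$ customers a purchase indicator, whether or not they are served. Let $X_j$ be the sum of the first $j$ indicators, and let $M_j=X_j/j$. Telescoping gives

$$Y=M_n+\sum_{j=2}^n1_{X_j\ge c}\,(M_{j-1}-M_j).$$

Given $X_j,\dots,X_n$, the $j$-th indicator is Bernoulli$(M_j)$. So $M_{j-1}-M_j$ has conditional mean zero and conditional variance $M_j(1-M_j)/(j-1)^2$. The summands are therefore centered, and orthogonal to each other and to $M_n$. Since

$$\mathbb E[X_j(j-X_j);X_j\ge c]=j(j-1)q(1-q)\rho_{j-2},$$

the $j$-th summand has variance $q(1-q)\rho_{j-2}/[j(j-1)]$. $\square$

The factor $U$ enters through $\alpha=t^2\,\mathbb E[U^2/A;A\ge1]$ and $\beta=t^2\,\mathbb E(U-\lambda)^2$.

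**Lemma 3** *We have $\mathbb EU=\lambda\big(1-s\,\mathbb E[(2A+1)^{-1}]\big)$, and*

$$\alpha=m\,(w^2+ws\,a_1+s^2a_2),\qquad\beta=wm+s^2b_1+ws\,b_2,\tag{8}$$

*where*

$$a_1=m\,\mathbb E\Big[\frac2{A+\frac32}+\frac1{(A+\frac32)^2}\Big],\qquad a_2=m^2\,\mathbb E\frac1{(A+\frac32)^2},$$

$$b_1=m^2\,\mathbb E\frac1{(2A+1)^2},\qquad b_2=m\,\mathbb E\Big[\frac2{4A^2-1}+\frac1{(2A+1)^2}\Big].$$

*For all $m>0$ and $0<w<1$,*

$$\alpha<m,\qquad\beta<m,\qquad\beta\le wm+s.\tag{9}$$

*As $m\to\infty$, $\alpha=m+O(1/m)$ and $\beta=wm+s^2/4+O(1/m)$.*

We can now state the main result.

**Proposition 1** *Under Assumption 1 and Method Q, the following hold for every $\lambda>0$ and $0<q\le1$.*

*(a) The relative bias of $\tilde\theta$ is $-s\,\mathbb E[(2A+1)^{-1}]$, whatever the quota, and*

$$\mathrm{MSE}(\tilde\theta)=q(1-q)\,\mathbb E[U^2\psi_c(A)]+q^2\beta/t^2.\tag{10}$$

*For $c=\infty$, this equals $[q(1-q)\alpha+q^2\beta]/t^2$.*

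*(b) We have $\mathrm{MSE}(\tilde\theta)<v$, and*

$$\mathrm{MSE}(\tilde\theta)\le(1-q)\,v+q^2\Big(\frac\lambda\tau+\frac s{t^2}\Big).\tag{11}$$

When $q=0$, both $\tilde\theta$ and $Z$ have zero error. Thus $\tilde\theta$ also beats $Z$ in summed MSE, unless all demand rates vanish. For $c=\infty$, (11) reads

$$\mathrm{MSE}(\tilde\theta)\le\frac{\lambda q(1-q)}t+\frac{\lambda q^2}\tau+\frac{s\,q^2}{t^2}.\tag{12}$$

The first two terms are the Cramér–Rao bound. The first has constant one at every sample size, whereas the corresponding bound in Avramidis (2013) involves a constant of about $1.3$.

In the original method there are no quotas, and all prices draw on one inventory $C$. We then compute (3) with $c$ replaced by the stock left at the start of the window, and set $Y=0$ if none is left.

**Corollary 1** *Let Assumption 1 hold, with a shared inventory $C$ and arrivals counted throughout $[0,\tau]$. Let $M$ be Poisson with mean $\lambda\sum_{j<i}t_jq_j$. At price $i$, if $q>0$, then for every integer $c\ge3$,*

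$$\mathrm{MSE}(\tilde\theta)\le(1-q)\,v_c+q^2\Big(\frac\lambda\tau+\frac s{t^2}\Big)+q\Big(\lambda^2+\frac\lambda\tau\Big)\mathbb P(M\ge C-c-1).$$

The last term accounts for the stock being nearly used up before the price is reached. A stock-out during the window itself is covered by $v_c$.

### 2.3 Comparison with the Product Estimator

Put $h(m)=\mathbb E[A^{-1};A\ge1]$, and

$$\alpha_0=w^2m+2wsm(1-e^{-m})+(s^2m^2+wsm)\,h(m),\qquad\beta_0=wm+sm\,e^{-m}\big((1+w)m-w\big).$$

**Proposition 2** *Under Assumption 1 and Method Q, let $c=\infty$ and $q>0$.*

*(a) We have $t^2\,\mathrm{MSE}(\hat\theta)=q(1-q)\alpha_0+q^2\beta_0$, with $\beta_0<m$. Hence $\hat\theta$ beats $Z$ if and only if*

$$q\,(m-\beta_0)>(1-q)(\alpha_0-m).$$

*For fixed $w$ and large $m$, it is strictly worse than $Z$ exactly when $q<q^*$, where $q^*=(\alpha_0-m)/(\alpha_0-\beta_0)=1/m+O(m^{-2})$.*

*(b) If $q\le4/5$, then $\mathrm{MSE}(\tilde\theta)<\mathrm{MSE}(\hat\theta)$ for every $\lambda$ and all window lengths. No larger constant than $4/5$ has this property for all $k$.*

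Summing the formula in (a) over prices gives the exact comparison of summed errors. In particular, the product estimator loses in summed MSE when $m$ is large and every $q_i$ lies below its threshold.

### 2.4 Numerical Illustration

Take five equal windows, four expected arrivals per window, and no quota. The formulas give $\alpha_0=4.937$, $\beta_0=1.070$, $\alpha=3.633$ and $\beta=1.282$. The product estimator loses to sale counts for $0<q<0.242$. The table shows each MSE divided by $v$.

| $q$ | 0.05 | 0.2 | 0.5 | 0.8 | 1 |
|---|---|---|---|---|---|
| Product estimator $\hat\theta$ | 1.186 | 1.041 | 0.751 | 0.461 | 0.267 |
| New estimator $\tilde\theta$ | 0.879 | 0.791 | 0.614 | 0.438 | 0.320 |

## 3 Optimality

Throughout this section, Assumption 1 and Method Q are in force. A competing estimator may use all the data, and may be biased or randomized.

### 3.1 With Stock-Outs

In the problem of size $n$, all window lengths and quotas are multiplied by $n$. In terms of the unscaled values, define

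$$V(\lambda,q)=\frac{\lambda q^2}\tau+(1-q)\max\Big\{\frac\theta t,\frac{\theta^2}c\Big\}.$$

**Proposition 3** *As $n\to\infty$, $n\,\mathrm{MSE}(\tilde\theta)\le V+o(1)$ uniformly on bounded parameter sets. Conversely, for any estimators $d_n$ and any neighborhood $\mathcal O$ of a point $(\lambda,q)$ with $0<q<1$,*

$$\liminf_{n\to\infty}\ \sup_{\mathcal O}\ n\,\mathrm{MSE}(d_n)\ge V(\lambda,q).$$

*Proof.* The first claim follows from (6) and (11).

For the second we use the van Trees inequality (Gill and Levit, 1995). Consider a regular family with scalar parameter $z$ and Fisher information $I(z)$. Let $\phi$ be a smooth density on an interval, vanishing at its ends. Then the $\phi$-average of the MSE of any estimator of a smooth function $\theta(z)$ is at least

$$\Big(\int\theta'\phi\Big)^2\Big/\Big(\int I\phi+\int\phi'^2/\phi\Big).$$

Our likelihood depends on $(\lambda,q)$ through $\lambda^Ne^{-n\lambda\tau}q^S(1-q)^{\nu-S}$. Wald's identities, applied conditionally on the arrivals, show that the two scores are orthogonal. Their variances are $n\tau/\lambda$ and $\mathbb E\nu/[q(1-q)]$. Since $\nu\le A$ and $q\,\mathbb E\nu=\mathbb ES\le nc$, we have $\mathbb E\nu\le n\nu_0$, where $\nu_0=\min(\lambda t,c/q)$.

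Move from $(\lambda,q)$ along the line with direction $\big(\lambda q/\tau,\ \lambda q(1-q)/\nu_0\big)$. Then $\theta'(0)=V$, and $I(z)/n$ is bounded by a continuous function of $z$, free of $n$, that equals $V$ at zero. Take $\phi$ supported on $[-\epsilon,\epsilon]$ with $\int\phi'^2/\phi<\infty$. Let $n\to\infty$ and then $\epsilon\to0$. $\square$

### 3.2 Without Stock-Outs

**Proposition 4** *Let all quotas be infinite, and fix the window lengths.*

*(a) For any weights $\omega_i\ge0$, the estimator $(\tilde\theta_i)$ is admissible for the risk $\sum_i\omega_i\,\mathrm{MSE}_i$. That is, no estimator has risk at most as large for all $\lambda>0$ and $(q_i)\in[0,1]^k$, and strictly smaller somewhere.*

*(b) Suppose that an estimator $d$ of $\theta_i$ satisfies*

$$\mathrm{MSE}(d)\le\frac{\lambda q(1-q)}t+\frac{\lambda q^2}\tau+\frac{\kappa\,q^2}{t^2}\tag{13}$$

*for all purchase probabilities and all $\lambda$ above some $\lambda_0$. Then $\kappa\ge s^2/4$. The estimator $\tilde\theta$ has this property for every $\kappa>s^2/4$.*

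*(c) No estimator is at least as accurate as both $Z$ and $\hat\theta$ at all parameter values, either at a single price or in summed MSE.*

Part (a) covers single prices, the summed MSE, and revenue rates ($\omega_i=p_i^2$), for any number of prices. Part (c) shows that any estimator that is never worse than sale counts needs some restriction like the one in Proposition 2(b).

## 4 Conclusion

With fixed test windows, arrival counts can be used so that they reduce the estimation error at every price with positive demand. Without stock-outs, it suffices to add one half to two of the counts in the product estimator, and the result is admissible. With stock quotas of at least three units, one further correction preserves the improvement over the unbiased sale-count estimator and gives the optimal leading term.

We claim admissibility and second-order optimality only without stock-outs. For a shared inventory we have proved an error bound, but not dominance. The effect on revenue in the exploitation phase is not studied here.

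## Appendix

We use three elementary facts. For $A\sim\text{Poisson}(m)$,

$$m\,\mathbb Ef(A)=\mathbb E[Af(A-1)]\tag{14}$$

(Hudson, 1978). Consequently $\mathbb E[1/((A+1)\cdots(A+j))]=\mathbb P(A\ge j)/m^j$, and $\mathbb E(A+1)^{-j}=O(m^{-j})$. Third, if $X$ and $N-X$ are independent Poisson variables, then

$$\mathbb E[N;X\ge x]\le\mathbb EN\,\mathbb P(X\ge x-1),\qquad\mathbb E[N(N-1);X\ge x]\le(\mathbb EN)^2\,\mathbb P(X\ge x-2).\tag{15}$$

To see (15), condition on $N$, so that $X$ is binomial. Deleting $j$ trials loses at most $j$ successes, and (14) applied $j$ times to $N$ gives the bound.

In the proofs of Lemma 3 and Propositions 1 and 2 we choose the time unit so that $t=1$. Then $\lambda=m$ and $\tau=1/w$. Put $B=N-A$ and $r=1/(2A+1)$. The count $B$ is independent of $A$, the variable $wB$ has mean $sm$ and variance $wsm$, and

$$U=wA+wB(1-r)\le wN.\tag{16}$$

**Proof of Lemma 3.** The mean of $U$ follows from (16).

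*The term $\alpha$.* We have $U^2/A=A\,[w+wB/(A+\frac12)]^2$. By (14), $\alpha=m\,\mathbb E[w+wB/(A+\frac32)]^2$, which expands to the formula in (8). For integers $j\ge0$,

$$\frac2{j+1}-\frac2{j+\frac32}-\frac1{(j+\frac32)^2}=\frac{1}{2(j+1)(j+\frac32)^2},\qquad (j+\tfrac32)^2=(j+1)(j+2)+\tfrac14.$$

Hence $a_1<2$ and $a_2<1$, and both differences are $O(m^{-2})$. Since $w^2+2ws+s^2=1$, we get $\alpha<m$ and $\alpha=m+O(1/m)$.

*The term $\beta$.* Conditioning on $A$ in (16) gives

$$\beta=\mathbb E[w(A-m)-smr]^2+wsm\,\mathbb E(1-r)^2=wm+s^2m^2\,\mathbb Er^2+wsm\,\mathbb E[-2(A-m)r-2r+r^2].$$

By (14), $m\,\mathbb Er=\mathbb E[A/(2A-1)]$, so $-2\,\mathbb E[(A-m)r]=\mathbb E[4A/(4A^2-1)]$. Also $4A/(4A^2-1)-2r=2/(4A^2-1)$. This gives the formula in (8).

Since $r^2\le1/(A+1)$, we have $b_1<m$. The function $f(j)=2/(4j^2-1)+(2j+1)^{-2}$ is at most $7/9$ on the integers $j\ge0$, so $b_2<m$. Hence $\beta<wm+s^2m+wsm=m$.

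Next, $\mathbb P(A=2)<0.28$ and $\mathbb P(A=3)<0.25$ for every $m$. By (14), $b_1=\mathbb E[A(A-1)/(2A-3)^2]$. The integrand equals $2$ at $A=2$, equals $2/3$ at $A=3$, and is at most $1/2$ elsewhere. Thus

$$b_1\le\tfrac12+\tfrac32(0.28)+\tfrac16(0.25)<1.$$

Likewise $b_2=\mathbb E[Af(A-1)]$, where the integrand equals $14/9$ at $A=2$ and is at most $13/25$ elsewhere. Thus $b_2\le\frac{13}{25}+\frac{14}9(0.28)<1$. It follows that $\beta\le wm+s^2+ws=wm+s$.

Finally, $(2j+1)^{-2}=1/[4(j+1)(j+2)]+O((j+1)^{-3})$ and $f(j)=O((j+1)^{-2})$. So $b_1=1/4+O(1/m)$ and $b_2=O(1/m)$. $\square$

**Proof of Proposition 1.** The factor $U$ depends only on the arrivals and vanishes when $A=0$. Part (a) therefore follows from Lemmas 2 and 3.

For (b), we expand $v$ and (10) in the same coefficients $\rho_l$ and compare term by term. As $c\ge3$, we have $\rho_0=\rho_1=0$. Conditioning on the number of arrivals by time $x$ gives

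$$\mathbb P(\sigma_{c-1}\le x)=\sum_{l\ge2}\rho_l\,e^{-mx}(mx)^l/l!.$$

Moreover,

$$\int_0^1\frac{e^{-mx}(mx)^l}{l!\,x^2}\,dx=\frac{m\,\mathbb P(A\ge l-1)}{l(l-1)},\qquad\frac1{\min(1,\sigma_{c-1})}=1+\int_0^1\frac{1_{\sigma_{c-1}\le x}}{x^2}\,dx.$$

So (5) becomes

$$\frac vq=m+m^2\sum_{l\ge2}\rho_l\,\frac{\mathbb P(A\ge l-1)}{l(l-1)}.\tag{17}$$

On the other hand, by (7),

$$\mathbb E[U^2\psi_c(A)]=\alpha+\sum_{l\ge2}\rho_l\,\frac{\mathbb E[U^2;A\ge l+2]}{(l+1)(l+2)}.\tag{18}$$

On $\{A\ge l+2\}$ we have $N\ge l+2$, so (16) gives $U^2\le w^2N(N-1)(l+2)/(l+1)$. By (15),

$$\frac{\mathbb E[U^2;A\ge l+2]}{(l+1)(l+2)}\le\frac{m^2\,\mathbb P(A\ge l)}{(l+1)^2}\le\frac{m^2\,\mathbb P(A\ge l-1)}{l(l-1)}.$$

Together with $\alpha<m$, this shows that (18) is at most (17). Therefore

$$\mathrm{MSE}(\tilde\theta)\le(1-q)v+q^2\beta.$$

Now $\beta\le wm+s$ gives (11). Also $q^2\beta<q^2m\le qv$, which gives $\mathrm{MSE}(\tilde\theta)<v$. $\square$

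**Proof of Corollary 1.** The stock at the start of the window is $c'=(C-M)^+$, where $M$ is the unconstrained demand in earlier windows. Condition as in Lemma 2. The conditional MSE is $q(1-q)U^2\psi_{c'}(A)+q^2(U-\lambda)^2$ if $c'\ge1$, and $\theta^2$ if $c'=0$.

Since $\psi_{c'}\le1$, and $\psi_{c'}\le\psi_c$ for $c'\ge c$, this exceeds its value under the fixed quota $c$ by at most

$$[q(1-q)U^2+\theta^2]\,1_{M\ge C-c+1}.$$

As $U\le N/\tau$, (15) gives $\mathbb E[U^2;M\ge C-c+1]\le(\lambda^2+\lambda/\tau)\,\mathbb P(M\ge C-c-1)$. Take expectations and apply (11). $\square$

**Proof of Proposition 2.** *Proof of (a).* Put $\Lambda=wN=wA+wB$. Conditioning on the arrivals gives

$$\mathrm{MSE}(\hat\theta)=q(1-q)\,\mathbb E[\Lambda^2/A;A\ge1]+q^2\,\mathbb E(\Lambda1_{A\ge1}-m)^2.$$

The first expectation expands to $\alpha_0$. The second equals $wm+e^{-m}[m^2-\mathbb E(wB-m)^2]=\beta_0$. Since $2me^{-m}<1$, we have $\beta_0<m$. The criterion follows from $v=q(1-q)m+q^2m$.

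For $j\ge1$ we have $1/j=1/(j+1)+1/[(j+1)(j+2)]+O((j+1)^{-3})$. Hence $h(m)=m^{-1}+m^{-2}+O(m^{-3})$ and $\alpha_0=m+s+O(1/m)$. This gives the expansion of $q^*$.

*Proof of (b).* Put $D=\Lambda-U=wBr\ge0$. Then

$$\frac{\mathrm{MSE}(\hat\theta)-\mathrm{MSE}(\tilde\theta)}q=\mathbb E\Big[D\Big\{(1-q)\frac{\Lambda+U}A+q(\Lambda+U-2m)\Big\};A\ge1\Big].$$

The right side is affine in $q$ and positive at $q=0$. It suffices to show that it is positive at $q=4/5$. There, five times the expression in braces equals

$$\frac{\Lambda+U}A-4D+8(\Lambda-m)=2w+\frac DA+8(\Lambda-m).$$

Drop the nonnegative term $D/A$, and use

$$\mathbb E[D\mid A]=smr,\qquad\mathbb E[D(\Lambda-m)\mid A]=wsmr\,(A+1-m).$$

It remains to prove that $\mathbb E[(4A+5-4m)r;A\ge1]>0$. By (14), this expectation equals

$$3\,\mathbb P(A=1)+\sum_{j\ge2}\frac{2j-5}{4j^2-1}\,\mathbb P(A=j)\ \ge\ me^{-m}\Big(3-\frac m{30}+\frac{m^2}{210}\Big)>0.$$

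For sharpness, the difference of the two errors tends to $sq(1-q)-s^2q^2/4$ as $m\to\infty$. This is negative for $q>4/(4+s)$. With equal windows, $s\to1$ as $k\to\infty$. $\square$

**Preliminaries for Proposition 4.** Now choose the time unit so that $\tau=1$, and thus $t_j=w_j$. The likelihood is proportional to

$$\lambda^Ne^{-\lambda}\prod_jq_j^{S_j}(1-q_j)^{A_j-S_j}.$$

By sufficiency and Jensen's inequality, we need only consider estimators that are functions of $x=(A_j,S_j)_{j\le k}$. For a measure $\pi$ on the parameters, write $\langle\phi\rangle_x=\int\phi\,\mathbb P(x)\,d\pi$.

**Lemma 4** *Let $\mathcal D$ be a set of sample points, $\delta$ an estimator of $\theta$, and $g$ a function of the parameters. Suppose that $\int g^2\,\mathbb E[(\delta-\theta)^2;\mathcal D]\,d\pi<\infty$. Suppose also that, for each $x\in\mathcal D$, $\langle g^2\rangle_x<\infty$ and*

$$\langle(\theta-\delta(x))g^2\rangle_x=2\langle g\Gamma\rangle_x,\tag{19}$$

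*where $\Gamma$ is a function of $x$ and the parameters. Put $\mathcal E=\int\mathbb E[\Gamma^2;\mathcal D]\,d\pi$. Then, for every estimator $d$,*

$$\int g^2\,\mathbb E[(d-\theta)^2-(\delta-\theta)^2;\mathcal D]\,d\pi\ge\frac12\sum_{x\in\mathcal D}(d(x)-\delta(x))^2\langle g^2\rangle_x-8\mathcal E.$$

*Proof.* With $e=d(x)-\delta(x)$, the point $x$ contributes $e^2\langle g^2\rangle_x-4e\langle g\Gamma\rangle_x$. By the Cauchy–Schwarz inequality, this is at least $\frac12e^2\langle g^2\rangle_x-8\langle\Gamma^2\rangle_x$. Sum over $x$. $\square$

We verify (19) by integration by parts. Under the Gamma$(a,1)$ and Beta$(a,b)$ laws, respectively,

$$\mathbb E[(\lambda-a)\phi]=\mathbb E[\lambda\,\partial_\lambda\phi],\qquad\mathbb E\Big[\Big(q-\frac a{a+b}\Big)\phi\Big]=\frac{\mathbb E[q(1-q)\,\partial_q\phi]}{a+b}.\tag{20}$$

These hold for bounded, locally Lipschitz $\phi$ whenever the integrands on the right are bounded.

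For $J\subseteq\{1,\dots,k\}$, let $\mathcal D_J$ be the set of sample points at which $S_j\ge1$ exactly for $j\in J$. On the parameters with $q_j=0$ for $j\notin J$, define

$$d\pi_J=\lambda^{-1/2}d\lambda\prod_{j\in J}q_j^{-1}(1-q_j)^{-1/2}dq_j,\qquad\ell=\log\lambda+\sum_{j\in J}w_j\log(1-q_j).$$

We truncate this prior mainly in the coordinate $\ell$, which produces a cancellation in $\Gamma$.

**Lemma 5** *Let $J$ be nonempty and $y,L\ge0$. Let $G:\mathbb R\to[0,1]$ be 1-Lipschitz, constant on $(-\infty,y]$, and zero on $[y+2,\infty)$. Put $H(u)=\min\{1,(L+1-u)^+\}$ and $g=G(\ell)H(\log\lambda)$. For every $i$, Lemma 4 applies with $\pi_J$, $\mathcal D_J$ and $\delta=\tilde\theta_i$. Moreover, $\limsup_{L\to\infty}\mathcal E\le\varepsilon(y)$, where $\varepsilon(y)\to0$ as $y\to\infty$.*

*Proof.* Below, $K$ denotes constants that depend only on the window lengths, except where further dependence is stated. If $i\notin J$, then $\tilde\theta_i=\theta_i=0$ and we take $\Gamma=0$. So let $i\in J$.

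The sale counts are independent, so

$$\mathbb P(\mathcal D_J)\le\prod_{j\in J}\min(1,\lambda q_j).$$

On the support of $g$, $\lambda$ is bounded. There the Cauchy–Schwarz inequality bounds $\mathbb E[(\tilde\theta_i-\theta_i)^2;\mathcal D_J]$ by a multiple of $\prod_{j\in J}q_j^{1/2}$. This is $\pi_J$-integrable over bounded $\lambda$.

For $x\in\mathcal D_J$ the posterior is proper. Under it, $\lambda\sim\text{Gamma}(N+\frac12,1)$ and $q_j\sim\text{Beta}(S_j,A_j-S_j+\frac12)$, $j\in J$, are independent. Write

$$\theta_i-\tilde\theta_i=q_i\big(\lambda-N-\tfrac12\big)+\big(N+\tfrac12\big)\Big(q_i-\frac{S_i}{A_i+\frac12}\Big),$$

and put $R=(N+\frac12)/(A_i+\frac12)$. By (20), identity (19) holds with

$$\Gamma=q_i\lambda\,\partial_\lambda g+R\,q_i(1-q_i)\,\partial_{q_i}g=q_i\big[(1-w_iR)\,G'H+GH'\big].$$

Thus $\mathcal E\le2(\mathcal E_1+\mathcal E_2)$, where $\mathcal E_1$ and $\mathcal E_2$ are the integrals of the squares of the two terms.

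*The first term.* If $G'(\ell)\ne0$, then $\lambda\ge e^\ell\ge e^y\ge1$. We have

$$1-w_iR=\frac{A_i-w_iN+(1-w_i)/2}{A_i+\frac12}.$$

For $\lambda\ge1$, the numerator has eighth moment at most $K\lambda^4$, and $\mathbb E(A_i+\frac12)^{-8}\le K\lambda^{-8}$. Hence $\mathbb E(1-w_iR)^4\le K\lambda^{-2}$, and

$$\mathbb E[(1-w_iR)^2;\mathcal D_J]\le K\lambda^{-1}\prod_{j\in J}\min(1,\lambda q_j)^{1/2}.$$

Each $q_j$-integral is at most $K(1+\log\lambda)$. Therefore

$$\mathcal E_1\le K\int_{e^y}^\infty\lambda^{-3/2}(1+\log\lambda)^k\,d\lambda,$$

which tends to zero as $y\to\infty$.

*The second term.* Since $\max_jw_j<1$, we can choose $\gamma>1/2$ with $\gamma w_j<1/2$ for all $j$. As $G(\ell)\neq0$ requires $\ell\le y+2$,

$$G(\ell)^2\le(e^{y+2}/\lambda)^\gamma\prod_{j\in J}(1-q_j)^{-\gamma w_j}.$$

The $q_j$-integrals remain at most $K(1+\log\lambda)$, and $H'$ vanishes outside $e^L\le\lambda\le e^{L+1}$. Hence

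$$\mathcal E_2\le Ke^{\gamma y}e^{(1/2-\gamma)L}(2+L)^k,$$

which tends to zero as $L\to\infty$. $\square$

**Proof of Proposition 4.** *Proof of (a).* Suppose that the risk of $(d_i)$ is everywhere at most that of $(\tilde\theta_i)$. We show by induction on $|J|$ that $d_i=\tilde\theta_i$ on $\mathcal D_J$ whenever $\omega_i>0$.

When all $q_j$ vanish, $(\tilde\theta_i)$ has zero risk, and each point of $\mathcal D_\emptyset$ has positive probability. This settles $J=\emptyset$.

Let $J$ be nonempty, and let $q_j=0$ outside $J$. The sample then lies in some $\mathcal D_{J'}$ with $J'\subseteq J$. By induction, only $\mathcal D_J$ contributes to the difference of risks, and this difference is nonpositive. Apply Lemmas 4 and 5 with $G(\ell)=\min\{1,(y+1-\ell)^+\}$. Here $g=1$ whenever $\lambda\le1$. Letting $L\to\infty$ gives

$$\sum_i\omega_i\sum_{x\in\mathcal D_J}(d_i(x)-\tilde\theta_i(x))^2\,\langle1_{\lambda\le1}\rangle_x\le16\,\varepsilon(y)\sum_i\omega_i.$$

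Every $\langle1_{\lambda\le1}\rangle_x$ is positive. Letting $y\to\infty$ completes the induction, so the two risks are identical.

*Proof of (b).* The claim about $\tilde\theta$ follows from Proposition 1(a) and Lemma 3.

Suppose that $d$ satisfies (13) with $\kappa<s^2/4$. Set $q_j=0$ for $j\ne i$, and take $J=\{i\}$. The case $q=0$ of (13) forces $d=0=\tilde\theta$ on $\mathcal D_\emptyset$. So only $\mathcal D_J$ contributes to $\Delta=\mathrm{MSE}(d)-\mathrm{MSE}(\tilde\theta)$. By Lemma 3, for large $\lambda$,

$$\Delta\le-\eta q^2+Kq/\lambda,\qquad\text{where }\eta=(s^2/4-\kappa)/t^2>0.$$

Take $G(\ell)=(1-|\ell-y-1|)^+$ with $y$ large. On its support, $\lambda\ge e^y$. In the coordinates $(\ell,q)$,

$$d\pi_J=e^{\ell/2}\,q^{-1}(1-q)^{-(1+w)/2}\,d\ell\,dq.$$

Since $w<1$, we have $\int G^2q^j\,d\pi_J=K_je^{y/2}$ for $j=1,2$, with $0<K_j<\infty$. Apply Lemmas 4 and 5, and let $L\to\infty$ using monotone convergence. This yields

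$$-8\,\varepsilon(y)\le-\eta K_2\,e^{y/2}+KK_1\,e^{-y/2},$$

which is false for large $y$.

*Proof of (c).* Set $q_j=0$ for $j\ne i$. Then $Z$ and $\hat\theta$ have zero error at the other prices, so it suffices to consider price $i$. We show that if $\mathrm{MSE}(d)\le\mathrm{MSE}(\hat\theta)$ for all $(\lambda,q)$, then $d=\hat\theta$ at every sample point with no sales at other prices. By Proposition 2(a), such a $d$ is worse than $Z$ for some $(\lambda,q)$.

The case $q=0$ gives $d=0=\hat\theta$ on $\{S=0\}$. For the remaining points, put $u=\log\lambda$. Let $g(u)$ equal $1$ for $u\le0$, equal $1-\log(1+u)/\log(1+L)$ on $[0,L]$, and vanish beyond $L$. Then

$$\int_0^\infty(1+u)\,g'(u)^2\,du=1/\log(1+L).$$

First take $q=1$, $d\pi=d\lambda/\lambda$ and $\mathcal D=\{S=A\ge1\}$. The posterior is Gamma$(N,1)$, and $\hat\theta=N$. By (20), identity (19) holds with $\Gamma=g'(u)$, so $\mathcal E\le1/\log(1+L)$. The integrability condition holds because $\mathbb P(\mathcal D)\le\lambda$, by the Cauchy–Schwarz argument of Lemma 5. Only $\mathcal D$ contributes to the difference of errors. Lemma 4 with $L\to\infty$ therefore gives $d=\hat\theta$ on $\mathcal D$.

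Next take $0<q<1$, $d\pi=d\lambda\,dq/[\lambda q(1-q)]$ and $\mathcal D=\{1\le S\le A-1\}$. By the previous steps, only $\mathcal D$ contributes to the difference of errors. The posterior is the product of Gamma$(N,1)$ and Beta$(S,A-S)$, so (19) holds with $\Gamma=q\,g'(u)$. We have $\mathbb P(\mathcal D)\le\min(1,\lambda q)\min(1,\lambda(1-q))$. This gives integrability as before, and

$$\mathcal E\le\int_0^\infty g'(u)^2\int_0^1\frac{\min(1,e^u(1-q))}{1-q}\,dq\,du=\int_0^\infty(1+u)\,g'(u)^2\,du=\frac1{\log(1+L)}.$$

Lemma 4 with $L\to\infty$ gives $d=\hat\theta$ on $\mathcal D$, which completes the proof. $\square$

## References

Anscombe, F. J. (1956). On estimating binomial response relations. *Biometrika* 43, 461–464.

Avramidis, A. N. (2013). Learning in revenue management: Exploiting estimation of arrival rate and price response. Manuscript, University of Southampton.

Avramidis, A. N. (2020). A pricing problem with unknown arrival rate and price sensitivity. *Mathematical Methods of Operations Research* 92, 77–106.

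Besbes, O. and Zeevi, A. (2009). Dynamic pricing without knowing the demand function: Risk bounds and near-optimal algorithms. *Operations Research* 57, 1407–1420.

Besbes, O. and Zeevi, A. (2012). Blind network revenue management. *Operations Research* 60, 1537–1550.

Blyth, C. R. (1951). On minimax statistical decision procedures and their admissibility. *Annals of Mathematical Statistics* 22, 22–42.

Brown, L. D. (1981). A complete class theorem for statistical problems with finite sample spaces. *Annals of Statistics* 9, 1289–1300.

Brown, L. D. and Hwang, J. T. (1982). A unified admissibility proof. In *Statistical Decision Theory and Related Topics III*, Vol. 1, 205–230. Academic Press.

Gallego, G. and van Ryzin, G. (1994). Optimal dynamic pricing of inventories with stochastic demand over finite horizons. *Management Science* 40, 999–1020.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli* 1, 59–79.

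Girshick, M. A., Mosteller, F. and Savage, L. J. (1946). Unbiased estimates for certain binomial sampling problems with applications. *Annals of Mathematical Statistics* 17, 13–23.

Hamura, Y. (2023). Bayesian shrinkage estimation for stratified count data. *Japanese Journal of Statistics and Data Science*, doi:10.1007/s42081-023-00224-z. arXiv:2112.13245.

Hsuan, F. C. (1979). A stepwise Bayesian procedure. *Annals of Statistics* 7, 860–868.

Hudson, H. M. (1978). A natural identity for exponential families with applications in multiparameter estimation. *Annals of Statistics* 6, 473–484.

Khan, S. and Ugander, J. (2023). Adaptive normalization for IPW estimation. *Journal of Causal Inference* 11. arXiv:2106.07695.

Levit, B. Y. (1980). On asymptotic minimax estimates of the second order. *Theory of Probability and Its Applications* 25, 552–568.

Thomas, P. S. and Brunskill, E. (2017). Importance sampling with unequal support. *Proceedings of the AAAI Conference on Artificial Intelligence* 31. arXiv:1611.03451.
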